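# A sharp integral test for the volume of Tikhonov regularized solution sets and applications to quasi-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alleche, Rădulescu and Sebaoui showed that the Tikhonov method for pseudo-monotone equilibrium problems still converges when the regularization bifunction is only strictly pseudo-monotone. We determine how small its modulus of pseudo-monotonicity $\varphi$ must be for the regularized solutions to be able to occupy positive volume. We work in $\mathbb R^n$, $n\ge2$, with bifunctions that are convex in the second variable and upper semicontinuous in the first on a common compact set of coerciveness. The regularized solutions form a null set whenever $\int_0 |\log r|\,\big(r\max\{1,\log(1/\varphi(r))\}\big)^{-1}dr$ diverges. When it converges, we construct on every convex body a Hölder continuous variational inequality and a regularization of modulus $\varphi$ whose regularized solutions fill all but an arbitrarily small part of the body. For $\varphi(r)=\exp(-|\log r|^\alpha)$, the threshold is $\alpha=2$ in every dimension. The test also applies to finite-dimensional quasi-hemivariational inequalities.

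*Keywords:* Equilibrium problem, Tikhonov regularization, pseudo-monotonicity, Nikodym set, Hardy's inequality, quasi-hemivariational inequality.

*2020 MSC:* 47J20, 47H05, 49J40, 28A75, 52A38

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $\Phi,\theta:C\times C\to\mathbb R$ be *equilibrium bifunctions*, that is, functions vanishing on the diagonal. The Tikhonov method replaces the equilibrium problem

$$\text{find } x\in C \text{ such that } \Phi(x,y)\ge0\quad\forall y\in C,\tag{EP}$$

whose solution set is $\mathrm{SEP}(C,\Phi)$, by the problems

$$\text{find } x\in C \text{ such that } \Phi(x,y)+\epsilon\,\theta(x,y)\ge0\quad\forall y\in C,\tag{REP}$$

whose solution sets we denote by $S_\epsilon$, $\epsilon>0$.

If $\Phi$ is monotone and $\theta$ is strongly monotone, then $S_\epsilon$ has at most one point. For pseudo-monotone $\Phi$, the regularized problem need not have any monotonicity property. Convergence as $\epsilon\to0$ was nevertheless proved by Thanh Hao (2006) and Tam et al. (2008) for variational inequalities, and by Hung and Muu (2011) and Dinh and Muu (2011) for equilibrium problems. Partial results on unique solvability are given in Khanh (2012). Alleche et al. (2015) showed that, for convergence, strong monotonicity of $\theta$ can be relaxed to strict pseudo-monotonicity.

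These convergence theorems say little about $S_\epsilon$ for a fixed $\epsilon$. One would hope that regularization at least makes the solution set thin. To see how much of this survives the relaxation, we quantify strictness. A *modulus* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$, and $\theta$ is *$\varphi$-pseudo-monotone* if

$$\theta(x,y)\ge0\implies\theta(y,x)\le-\varphi(\|x-y\|)\qquad\forall x\ne y\in C.$$

Strongly monotone bifunctions have this property with $\varphi(r)=\beta r^2$. Put

$$I(\varphi)=\int_0^1\frac{\log(1/r)}{\max\{1,\log(1/\varphi(r))\}}\,\frac{dr}{r}.$$

In this paper, we prove that $I(\varphi)=\infty$ is exactly the condition on $\varphi$ which forces $\bigcup_\epsilon S_\epsilon$ to have measure zero. This holds for $n\ge2$, under the hypotheses of Alleche et al. (2015) together with convexity in the second variable. Thus every power modulus gives a null set. On the other hand, with $\varphi(r)=\exp(-|\log r|^{\alpha})$ near $0$ and $\alpha>2$, the solutions of a single regularized variational inequality can fill 99% of $C$. We know of no earlier bound or example of this kind.

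The examples are related to Nikodym sets. Nikodym (1927) in the plane, and Falconer (1986) in $\mathbb R^n$, constructed sets of positive measure in which each point lies on a hyperplane missing the rest of the set. See also Chang et al. (2018), and Altaf (2026) for a recent quantitative bound. Our problem requires more: the set must be linearly ordered, and each hyperplane must separate the earlier points from the later ones by a prescribed margin. The integral test gives the optimal margin. Our subdivision belongs to the family of Perron tree constructions; compare Perron (1928), Cunningham (1974) and Keich (1999).

## 2. Notations and preliminary results

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $|A|$ is the Lebesgue measure of a set $A$. A *convex body* is a compact convex set with nonempty interior.

A bifunction $\Psi$ is *pseudo-monotone* if $\Psi(x,y)\ge0$ implies $\Psi(y,x)\le0$. It is *strictly pseudo-monotone* if the last inequality is strict for $x\ne y$. A mapping $F:C\to\mathbb R^n$ has one of the monotonicity properties above when the bifunction $\langle F(x),y-x\rangle$ has it.

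We consider the following hypotheses.

- **(H1)** $\Phi$ is pseudo-monotone and $\theta$ is strictly pseudo-monotone.
- **(H2)** $\Phi$ and $\theta$ are convex in the second variable.
- **(H3)** There are a compact set $K\subset C$ and $y_0\in K$ with $\Phi(x,y_0)<0$ and $\theta(x,y_0)<0$ for all $x\in C\setminus K$.
- **(H4)** $\Phi(\cdot,y)$ and $\theta(\cdot,y)$ are upper semicontinuous at each point of $K$, for every $y\in C$.

These are the hypotheses of (Alleche et al., 2015, Theorem 3.1), with convexity in place of quasi-convexity. Convexity makes $\Phi+\epsilon\theta$ quasi-convex in the second variable, which is needed in their proof of solvability. It is also essential for our test; see Remark 1.

**Theorem 2.1** (Alleche et al., 2015, Theorems 2.3 and 3.1). *Assume (H1)–(H4).*

1. *Let $\Psi$ be an equilibrium bifunction which is quasi-convex in the second variable, upper semicontinuous in the first at each point of $K$, and satisfies $\Psi(\cdot,y_0)<0$ on $C\setminus K$. Then $\emptyset\ne\mathrm{SEP}(C,\Psi)\subset K$.*
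2. *There is a unique $b\in\mathrm{SEP}(C,\Phi)$ with $\theta(b,y)\ge0$ for all $y\in\mathrm{SEP}(C,\Phi)$. If $\epsilon_k\to0$ and $x_k\in S_{\epsilon_k}$, then $x_k\to b$.*

By strict pseudo-monotonicity, $\mathrm{SEP}(C,\theta)$ consists of one point $a$. Set

$$T=\{a,b\}\cup\bigcup_{\epsilon>0}S_\epsilon\subset K.$$

For $x,y\in T$, write $x\preceq y$ if $\theta(x,y)\ge0$, and $x\prec y$ if moreover $x\neq y$. Let $L(y)=\{x\in T: x\preceq y\}$ and $U(y)=\{x\in T: y\preceq x\}$. The idea of deducing transitivity from connectedness, used below, goes back to Eilenberg (1941).

**Proposition 2.2.** *Assume (H1)–(H4).*

1. *The set $T$ is compact, $\preceq$ is a linear order with least element $a$ and greatest element $b$, and all the sets $L(y)$, $U(y)$ are closed.*
2. *$T$ is not the union of two disjoint closed sets $A\ni a$ and $B\ni b$.*
3. *If $x\in S_\epsilon$, then $\{y: y\prec x\}$ and $\{y: x\prec y\}$ have disjoint convex hulls. If also $x\in\operatorname{int}C$, then $\theta(x,\cdot)$ has a subgradient $g$ at $x$ such that*
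$$\langle g,y-x\rangle\le\theta(x,y)<0\ \text{ if } y\prec x,\qquad \langle g,y-x\rangle\ge0\ \text{ if } x\prec y.$$
*The last inequality is strict when $y\ne b$.*

*Proof.* Let $x_k\in S_{\epsilon_k}$, $x_k\to x$ and $\epsilon_k\to\epsilon\in[0,\infty]$. If $\epsilon=0$, then $x=b$. Otherwise (H4) gives $x\in S_\epsilon$, or $x=a$ when $\epsilon=\infty$. So $T$ is compact.

The definition of $T$ shows that, for $x,y\in T$,

$$\theta(x,y)<0\implies\Phi(x,y)\ge0,\ \text{ with strict inequality if } x\ne b.\tag{2.1}$$

Let $x\neq y$. By (2.1) and the pseudo-monotonicity of $\Phi$, the numbers $\theta(x,y)$ and $\theta(y,x)$ are not both negative. By (H1), they are not both nonnegative. Hence exactly one of $x\prec y$ and $y\prec x$ holds, and

$$x\prec y\implies\theta(y,x)<0\ \text{ and }\ \Phi(x,y)\le0\le\Phi(y,x).\tag{2.2}$$

If $x\prec y$ and $y\ne b$, then $\Phi(y,x)>0$, and therefore $\Phi(x,y)<0$. In particular, $b\prec y$ is impossible. Thus $a\preceq y\preceq b$ for all $y\in T$.

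The set $L(y)$ is closed by (H4). We have $U(a)=T$ and $U(b)=\{b\}$. For $y\in S_\epsilon$, we have $U(y)=\{x\in T:\Phi(x,y)\ge0\}$. Indeed, one inclusion is (2.2), while $\Phi(x,y)\ge0$ gives $\Phi(y,x)\le0$ and hence $\theta(y,x)\ge0$. So $U(y)$ is closed.

Suppose that $A,B$ are as in statement 2. Put $\lambda(x)=d(x,A)/(d(x,A)+d(x,B))$. By Theorem 2.1, the equilibrium problem for

$$(1-\lambda(x))\Phi(x,y)+\lambda(x)\theta(x,y)$$

has a solution $x^*$. If $0<\lambda(x^*)<1$, then $x^*$ lies in some $S_\epsilon$ but outside $A\cup B$. If $\lambda(x^*)=1$, then $a=x^*\in B$. If $\lambda(x^*)=0$, then $x^*\in A\cap\mathrm{SEP}(C,\Phi)$, so $b\prec x^*$. All three cases are impossible, which proves statement 2.

A cycle $x\prec y\prec z\prec x$ would give the forbidden partition $A=L(x)\cap L(y)\cap L(z)$, $B=U(x)\cup U(y)\cup U(z)$. So $\preceq$ is transitive.

Finally, let $x\in S_\epsilon$. By (2.2), the two hulls in statement 3 lie in the convex sets $\{\theta(x,\cdot)<0\}$ and $\{\Phi(x,\cdot)\le0\}$, which are disjoint. If $x\in\operatorname{int}C$, the subdifferential sum rule gives a subgradient $g$ of $\theta(x,\cdot)$ at $x$ such that $-\epsilon g$ is a subgradient of $\Phi(x,\cdot)$ at $x$. The stated inequalities follow from (2.2) and the sentence after it. $\square$

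The integral $I(\varphi)$ enters through Hardy's inequality and its dual (Hardy et al., 1952, Chapter IX). For $u_j\ge0$, both $\sum_k\big(\frac1k\sum_{j\le k}u_j\big)^2$ and $\sum_k\big(\sum_{j\ge k}u_j/j\big)^2$ are at most $4\sum_j u_j^2$.

**Proposition 2.3.** *Let $\varphi$ be a modulus.*

1. *If $\delta_k\ge0$, $\sum\delta_k^2<\infty$ and $\varphi(e^{-\delta_1-\dots-\delta_k})\le e^{-k/2}$ for all large $k$, then $I(\varphi)<\infty$.*
2. *Let $I(\varphi)<\infty$, $\Lambda\ge1$ and $\eta>0$. There is a nonincreasing sequence $\delta_k\in(0,\frac12]$ with $\sum\delta_k^2\le\eta$ such that $\ell_k=\prod_{j\le k}(1-\delta_j)$ tends to $0$ and*
$$\sup_k e^{\Lambda k}\varphi(A\ell_k)<\infty\qquad\forall A>0.$$

*Proof.* Let $s(u)=\inf\{s\ge0:\varphi(e^{-s})\le e^{-u}\}\in[0,\infty]$, a nondecreasing function of $u$. By Tonelli's theorem,

$$\int_1^\infty\frac{s(u)^2}{2u^2}\,du=\int_0^\infty\frac{s\,ds}{\max\{1,\log(1/\varphi(e^{-s}))\}}=I(\varphi).$$

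In statement 1, we have $s(k/2)\le\delta_1+\dots+\delta_k$ for large $k$, and Hardy's inequality applies.

For statement 2, let $a_k=s(\Lambda k)+\log(k+1)$, so that $\sum(a_k/k)^2<\infty$. The sequence $\tilde\delta_k=\sum_{j\ge k}a_j/(j(j+1))$ is decreasing, and it is square summable by the dual inequality. Moreover,

$$\tilde\delta_1+\dots+\tilde\delta_k\ge k\tilde\delta_k\ge a_k.$$

Take $\delta_k=\min\{\tilde\delta_k,\kappa\}$, where $\kappa\in(0,\frac12]$ is so small that $\sum\delta_k^2\le\eta$. Only finitely many terms have changed, so $\ell_k=O(e^{-s(\Lambda k)}/k)$. For large $k$, this gives $A\ell_k<e^{-s(\Lambda k)}$, and hence $\varphi(A\ell_k)\le e^{-\Lambda k}$. $\square$

## 3. The volume of the regularized solution sets

### 3.1. Main result

**Theorem 3.1.** *Let $n\ge2$ and let $\varphi$ be a modulus.*

1. *Suppose that $I(\varphi)=\infty$. If (H1)–(H4) hold and $\theta$ is $\varphi$-pseudo-monotone, then $\big|\bigcup_{\epsilon>0}S_\epsilon\big|=0$.*
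2. *Suppose that $I(\varphi)<\infty$. Let $C\subset\mathbb R^n$ be a convex body, let $(\epsilon_k)$ decrease strictly to $0$, and let $v_k>0$ satisfy $\sum v_k<|C|$. Then there are mappings $F,G:C\to\mathbb R^n$, Hölder continuous with exponent $\frac12$, such that $F$ is pseudo-monotone, $G$ is $\varphi$-pseudo-monotone, and*
$$|\{x\in C:F(x)+\epsilon_kG(x)=0\}|\ge v_k\qquad\forall k.$$
*The associated bifunctions satisfy (H1)–(H4) with $K=C$, and $|S_{\epsilon_k}|\ge v_k$ for every $k$.*

We prove the first part here and the second in Section 3.2. We begin with a fact about convex sets: a relative loss $\gamma$ of volume changes a central section by a relative amount $O(\sqrt\gamma)$.

Fix an affine function $\zeta$ with unit gradient. For a bounded convex set $Q$, let $f_Q(s)$ be the $(n-1)$-dimensional volume of $Q\cap\{\zeta=s\}$.

**Lemma 3.2.** *Let $h>0$ and $M\ge1$. Let $R$ be a bounded convex set with $|R|\le Mh$, and let $W$ be the length of the interval $\zeta(R)$. Call a convex set $Q\subset R$ balanced if $Q\cap\{\zeta>0\}$ and $Q\cap\{\zeta<0\}$ both have measure at least $h$. There is $c=c(n,M)$ with the following properties.*

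1. *If $Q$ is balanced, then $h/(cW)\le f_Q(0)\le ch/W$.*
2. *Let $Q'\subset Q$ be balanced and $0\le\gamma\le1$. If the part of $Q\setminus Q'$ in one of the two open half-spaces has measure at most $\gamma h$, then $f_Q(0)\le(1+c\sqrt\gamma)f_{Q'}(0)$.*

*Proof.* The closure of $R$ contains two cones over any given section, with total height $W$. Hence $f_R\le\Lambda:=nMh/W$. It follows that $\zeta(Q)\supset(-w,w)$ for balanced $Q$, where $w=h/\Lambda=W/(nM)$.

By the Brunn–Minkowski theorem, $f_Q^{1/(n-1)}$ is concave on $\zeta(Q)$. Some $s_1$ with $|s_1|\le W$ satisfies $f_Q(s_1)\ge h/W$. Concavity between $s_1$ and the point $\pm w/2$ on the other side of $0$ gives $f_Q(0)\ge(2nM+1)^{1-n}h/W$. This proves statement 1.

Concavity and the bound $f_Q\le\Lambda$ also show that $f_Q$ is $(2n\Lambda/w)$-Lipschitz on $[-w/2,w/2]$. The same holds for $f_{Q'}$. For $\gamma>0$, average $f_Q-f_{Q'}\ge0$ over the interval of length $\sqrt\gamma\,w/2$ adjacent to $0$ on the given side. This yields

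$$f_Q(0)-f_{Q'}(0)\le(n+2)\sqrt\gamma\,\Lambda.$$

Statement 2 now follows from statement 1. The case $\gamma=0$ is obtained by passing to the limit. $\square$

*Proof of Theorem 3.1, part 1.* We assume that $|T|>0$ and prove that $I(\varphi)<\infty$.

*Step 1: parametrization by volume.* Put $m(x)=|L(x)|$ for $x\in T$. This function is nondecreasing for $\preceq$, with $m(a)=0$ and $m(b)=|T|$. If $x_j\to x$, then $\mathbf 1_{L(x_j)}(y)\to\mathbf 1_{L(x)}(y)$ for every $y\ne x$, because $L(y)$ and $U(y)$ are closed. So $m$ is continuous, and it maps $T$ onto $[0,|T|]$ by Proposition 2.2(2).

For $t\in[0,|T|]$, the compact set $\{m\le t\}$ has a greatest element $x$, by the finite intersection property of the closed sets $U(y)$. Then $m(x)=t$ and $\{m\le t\}=L(x)$, so $|\{m\le t\}|=t$. Thus $m$ carries Lebesgue measure on $T$ to Lebesgue measure on $[0,|T|]$.

For real $s<t$, define

$$R(s,t)=\operatorname{conv}\{y\in T:s<m(y)<t\},\qquad V(s,t)=|R(s,t)|.$$

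By Proposition 2.2(3), $R(s,t)\cap R(t,u)=\emptyset$ for $s<t<u$. Hence $V(s,t)+V(t,u)\le V(s,u)$. The function $V$ is lower semicontinuous and bounded by $V_0=|\operatorname{conv}T|$. Also, $V(s,t)\ge t-s$ when $0\le s<t\le|T|$.

*Step 2: choice of a point.* For $h>0$, superadditivity gives

$$v(h):=\frac1h\int_{\mathbb R}V(t,t+h)\,dt=\frac1h\int_0^h\sum_{j\in\mathbb Z}V\big(t+jh,t+(j+1)h\big)\,dt\le V_0.$$

Let $h_k=2^{-k}$ and

$$\gamma_k(t)=\frac1{h_k}\Big(V(t-2h_k,t+2h_k)-\sum_{i=-2}^{1}V\big(t+ih_k,t+(i+1)h_k\big)\Big)\ge0.$$

Then $\int\gamma_k=4\big(v(h_{k-2})-v(h_k)\big)$, so $\sum_{k\ge1}\int\gamma_k\le8V_0$. Therefore $\sum_k\gamma_k(t)<\infty$ for almost every $t$.

Since $V(-1,\cdot)$ is monotone, it is differentiable almost everywhere. So for almost every $t>0$,

$$V(t-2h,t+2h)\le V(-1,t+2h)-V(-1,t-2h)=O(h)\quad\text{as }h\to0.$$

By Step 1 and $|\partial C|=0$, we can choose $x\in T\cap\operatorname{int}C$ such that $t=m(x)\in(0,|T|)$ has both properties. Write $\gamma_k=\gamma_k(t)$. Fix $M\ge1$ and $k_0$ such that, for $k\ge k_0$,

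$$[t-2h_k,t+2h_k]\subset[0,|T|],\qquad\gamma_k\le1,\qquad V(t-2h_k,t+2h_k)\le Mh_k.$$

As $x\ne a,b$, the point $x$ lies in some $S_\epsilon$. Let $g$ be given by Proposition 2.2(3). It is nonzero because $a\prec x$. Put $\zeta(y)=\langle g,y-x\rangle/\|g\|$.

*Step 3: the hulls are thin.* Let $k\ge k_0$ and $h=h_k$. Consider

$$R=R(t-2h,t+2h)\ \supset\ Q=R(t-h,t+2h)\ \supset\ Q'=R(t-h,t+h),$$

and the four disjoint sets $R_i=R\big(t+(i-3)h,t+(i-2)h\big)$, $1\le i\le4$. We have $R_1,R_2\subset\{\zeta<0\}$ and $R_3,R_4\subset\{\zeta\ge0\}$. The sets $R,Q,Q'$ contain $R_2\cup R_3$, so they are balanced.

The set $(R\setminus Q)\cap\{\zeta>0\}$ meets no $R_i$, since $R_3\cup R_4\subset Q$. The set $(Q\setminus Q')\cap\{\zeta<0\}$ meets no $R_i$, since $R_2\subset Q'$ and $R_1\cap Q=\emptyset$. So both sets have measure at most $\gamma_kh$.

Let $\sigma_k=f_R(0)>0$, and let $W_k$ be the length of $\zeta(R)$. Since $f_{Q'}(0)=\sigma_{k+1}$, Lemma 3.2 gives

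$$\sigma_k\le(1+c\sqrt{\gamma_k})^2\sigma_{k+1},\qquad W_k\le ch_k/\sigma_k.$$

Consequently, for a suitable constant $A_0\ge0$ and all $k\ge k_0$,

$$W_k\le2^{-k}e^{A_k},\qquad\text{where } A_k=A_0+2c\sum_{j\le k}\sqrt{\gamma_j}.\tag{3.1}$$

*Step 4: conclusion.* The set $R_2$ has measure at least $2^{-k}$ and lies in a slab of width $W_k$. A ball of radius $r=e^{-A_k}/4$ meets this slab in measure at most $W_k(2r)^{n-1}\le2^{-k-1}$. Hence some $y\in T$ with $t-h_k<m(y)<t$ satisfies $\|y-x\|\ge r$.

Since $y\prec x$, we have $\langle g,y-x\rangle\le\theta(x,y)\le-\varphi(r)$. The set $R$ contains $y$ as well as points where $\zeta\ge0$. Therefore

$$\varphi(e^{-A_k}/4)\le\|g\|\,W_k.$$

By the Cauchy–Schwarz inequality, $A_k=O(\sqrt k)$. So by (3.1), the right-hand side is at most $e^{-k/2}$ for large $k$. The numbers $A_k+\log4$ are the partial sums of a nonnegative square summable sequence. Proposition 2.3(1) gives $I(\varphi)<\infty$. $\square$

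### 3.2. Example of bifunctions with large regularized solution sets

In this subsection, $C$ is a convex body and points are written $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$. After a translation, $C\subset P^0\times[0,H]$ for some simplex $P^0\subset\mathbb R^{n-1}$ and $H>0$. For an affine function $\pi$ on $\mathbb R^{n-1}$, put $\|\pi\|_*=\max_{P^0}|\pi|+\|\nabla\pi\|$. We fix

$$N=8n,\qquad B=nN,\qquad q=2B=(N/2)^2.$$

We first construct the ordered set and its hyperplanes. At each step, we shorten the pieces by a fraction $\delta$ at the cost of a fraction $O(\delta^2)$ of their volume.

**Proposition 3.3.** *There is a constant $c=c(n,C)>0$ with the following property. Let $0<\eta\le1$, and let $\delta_k\in(0,\frac12]$ be nonincreasing, with $\sum\delta_k^2\le\eta$ and $\ell_k=\prod_{j\le k}(1-\delta_j)\to0$ (where $\ell_0=1$). Then there are*

- *a compact set $E\subset C$ with $|E|\ge|C|-c\eta$,*
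- *a continuous injection $\tau:E\to(0,1)$,*
- *for each $z=(x,y)\in E$, an affine function $\pi_z$ with $\pi_z(x)=y$,*

*such that, whenever $\tau(z)<\tau(z')$, some $k\ge1$ satisfies*

$$y'-\pi_z(x')\ge\eta q^{-k},\qquad\pi_{z'}(x)-y\ge\eta q^{-k},\tag{3.2}$$

$$\|x-x'\|\le c\,\ell_{k-1},\qquad\|\pi_z-\pi_{z'}\|_*\le c\,q^{-k/2},\qquad\tau(z')-\tau(z)\ge\tfrac12q^{-k}.\tag{3.3}$$

*Proof.* In this proof, $c$ denotes various constants depending only on $n$ and $C$.

*Step 1: a tree of cells.* A *cell* $Q=(P,\alpha,\beta)$ consists of a simplex $P\subset\mathbb R^{n-1}$ and affine functions $\alpha,\beta$ with $\alpha\le\beta$ on $P$. We also write $Q$ for the set $\{(x,y):x\in P,\ \alpha(x)\le y\le\beta(x)\}$.

Let $\lambda_1,\dots,\lambda_n$ be the barycentric coordinates of $P$, regarded as affine functions on $\mathbb R^{n-1}$. Then $\beta-\alpha=\sum w_i\lambda_i$ with $w_i\ge0$. With $w(Q)=\max w_i$, we have

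$$|Q|=\frac{|P|}n\sum_i w_i\ge\frac{|P|\,w(Q)}n,\qquad|P\cap\{\lambda_i<\delta\}|\le n\delta|P|\quad\forall\delta>0.\tag{3.4}$$

The cell of generation $0$ is $(P^0,0,H)$. Fix a list $i(1),\dots,i(B)$ in which each of $1,\dots,n$ occurs $N$ times. For a cell $Q$ of generation $k-1$, put

$$\alpha_0=\alpha,\qquad\alpha_j=\alpha_{j-1}+\frac{w_{i(j)}}N\lambda_{i(j)}\quad(1\le j\le B).$$

Then $\alpha_0\le\dots\le\alpha_B=\beta$ on $P$. The $j$-th *child* of $Q$ is the cell

$$\big(P\cap\{\lambda_{i(j)}\ge\delta_k\},\ \alpha_{j-1},\ \alpha_j\big).$$

Its simplex is homothetic to $P$ with ratio $1-\delta_k$, and its value of $w$ is at most $w(Q)/N$. The children lie in $Q$ and have disjoint interiors. By (3.4), the part of $Q$ that they do not cover has measure

$$\sum_iw_i\int_{P\cap\{\lambda_i<\delta_k\}}\lambda_i\le n^2\delta_k^2|Q|.$$

So all points of $C$, except for a set of measure at most $c\eta$, belong to cells of every generation.

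*Step 2: the limiting hyperplanes.* Let $Q^j=(P^j,\alpha^j,\beta^j)$, $j\ge0$, be a branch of the tree, and let $\lambda_i^j$ be the barycentric coordinates of $P^j$. Each of the functions $\alpha^{j+1}-\alpha^j$, $\beta^j-\beta^{j+1}$ and $\beta^j-\alpha^j$ has the form

$$\sum_ic_i\lambda_i^j,\qquad0\le c_i\le w(Q^j)\le HN^{-j}.\tag{3.5}$$

Since $\|\lambda_i^j\|_*\le c/\ell_j\le c\,2^j$, the sequences $\alpha^j$ and $\beta^j$ have a common limit $\pi$, and

$$\|\pi-\alpha^j\|_*\le c(2/N)^j=c\,q^{-j/2}.\tag{3.6}$$

*Step 3: how far a hyperplane leaves its cell.* Let $Q$ be a cell of generation $k-1$, with simplex $P$ and barycentric coordinates $\lambda_i$. For $x\in P$, define

$$D_Q(x)=w(Q)\,\delta_k\sum_{\nu\ge1}\nu\,(2/N)^\nu\,\#\{i:\lambda_i(x)<\nu\delta_k\}.$$

By (3.4), $\int_PD_Q\le c\,\delta_k^2|Q|$. We claim that every branch with $Q^{k-1}=Q$ satisfies

$$\alpha^k-D_Q\le\pi\le\beta^k+D_Q\quad\text{on all of }P.\tag{3.7}$$

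For $\nu\ge1$, the simplex $P^{k-1+\nu}\subset P$ is homothetic to $P$ with ratio

$$\varrho\ge(1-\delta_k)^\nu\ge\max\{2^{-\nu},1-\nu\delta_k\}.$$

Its barycentric coordinates are $(\lambda_i-e_i)/\varrho$, where $e_i\ge0$ and $\sum e_i=1-\varrho\le\nu\delta_k$. On $P$, the $i$-th coordinate is therefore at least $-2^\nu\nu\delta_k$, and it is nonnegative unless $\lambda_i<\nu\delta_k$. Also, $w(Q^{k-1+\nu})\le w(Q)N^{-\nu}$. Summing the increments (3.5) over $j=k-1+\nu\ge k$ proves (3.7).

*Step 4: the set $E$.* For each cell $Q$ of generation $k-1$, remove the set

$$\{(x,y):x\in P,\ |y-\alpha_j(x)|<D_Q(x)+\eta q^{-k}\text{ for some }0\le j\le B\}.$$

Its measure is at most $c(\delta_k^2|Q|+\eta q^{-k})$. There are $B^{k-1}$ such cells, with disjoint interiors. So the total measure removed is at most $c\sum_k(\delta_k^2+\eta2^{-k})\le c\eta$.

By inner regularity, there is a compact set $E\subset C$ with $|E|\ge|C|-c\eta$ whose points were not removed and belong to cells of every generation.

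By induction, each $z\in E$ lies in exactly one cell of each generation, because the graphs of the $\alpha_j$ have been removed. Let $\pi_z$ be the limit along this branch. Then $\pi_z(x)=y$. Since $\ell_k\to0$, the branch determines $z$.

Let $j_k(z)\in\{1,\dots,B\}$ be the number of the child chosen at generation $k$. This function is locally constant on $E$, so $\tau(z)=\sum_kj_k(z)q^{-k}\in(0,1)$ is continuous.

Suppose that the branches of $z$ and $z'$ first differ at generation $k$, with $j=j_k(z)<j'=j_k(z')$. Then

$$\tau(z')-\tau(z)\ge q^{-k}\Big(1-\frac{B-1}{q-1}\Big)\ge\tfrac12q^{-k}.$$

Let $Q$ be their common cell of generation $k-1$. Its simplex contains $x$ and $x'$, which together with (3.6) gives the rest of (3.3). Finally, by (3.7) and the removal,

$$y'-\eta q^{-k}\ge\alpha_{j'-1}(x')+D_Q(x')\ge\alpha_j(x')+D_Q(x')\ge\pi_z(x'),$$

$$y+\eta q^{-k}\le\alpha_j(x)-D_Q(x)\le\alpha_{j'-1}(x)-D_Q(x)\le\pi_{z'}(x).$$

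These are the inequalities (3.2). $\square$

We now extend the normals of these hyperplanes to $\varphi$-pseudo-monotone mappings on $C$. We use an increasing family of convex functions and smooth it by the envelope of Moreau (1965). The change of variables (3.8) below is a standard device of smooth convex interpolation; see Taylor et al. (2017).

**Proposition 3.4.** *Let a nonempty compact set $E\subset C$, a function $\tau$ and affine functions $\pi_z$ have the properties in Proposition 3.3. Suppose that $\sup_k(4q)^k\varphi(A\ell_k)<\infty$ for every $A>0$. Then there are $\varphi$-pseudo-monotone mappings $F_0,G:C\to\mathbb R^n$, Hölder continuous with exponent $\frac12$, such that $F_0+G=0$ on $E$.*

*Moreover, if $z_*$ maximizes $\tau$, there is a compact convex set $Z\subset C$ with $Z\cap E=\{z_*\}$ and*

$$\langle F_0(z),z'-z\rangle\le0\qquad\forall z\in C\setminus Z,\ \forall z'\in Z.$$

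*Proof.* Let $c$ be the constant in (3.3), and put $\rho=\min\{1,\eta/c^2\}$. With a triple $(x,y,p)$, where $p\in\mathbb R^{n-1}$, associate

$$\xi=x-\rho p,\qquad u=y-\tfrac\rho2\|p\|^2.\tag{3.8}$$

For any two triples,

$$y'-y-\langle p,x'-x\rangle=u'-u-\langle p,\xi'-\xi\rangle+\tfrac\rho2\|p'-p\|^2.\tag{3.9}$$

For $z\in E$, let $p_z=\nabla\pi_z$, and let $\xi_z,u_z$ be given by (3.8). These quantities are bounded on $E$. Put $r_j=2c\ell_j$. Since $\ell_j\ge2^{-j}$, a pair $z,z'$ with index $k$ in (3.3) satisfies

$$\rho\|p_z-p_{z'}\|^2\le\eta q^{-k},\qquad\|\xi_z-\xi_{z'}\|\le r_{k-1}.$$

*Step 1: an increasing family of convex functions.* Let $\mu=\eta/(4r_0^2)$ and

$$\psi(\xi)=\mu\sum_{j\ge1}q^{-j}(\|\xi\|-r_j)_+^2,\qquad f_z(\xi)=u_z+\langle p_z,\xi-\xi_z\rangle+\psi(\xi-\xi_z).$$

We have $\psi(\xi)\le\frac12\eta q^{-k}$ when $\|\xi\|\le r_{k-1}$. So (3.9) gives, for distinct $z,z'\in E$ with index $k$,

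$$f_z(\xi_{z'})-u_{z'}\le\pi_z(x')-y'+\eta q^{-k}.$$

If $\tau(z)<\tau(z')$, the right-hand side is nonpositive by (3.2). Otherwise, by (3.3), it is at most $(c+1)q^{-k/2}\le c_1\sqrt{\tau(z)-\tau(z')}$, where $c_1=2(c+1)$. For $t\in\mathbb R$, define

$$e_t(\xi)=\sup_{z\in E}\Big(f_z(\xi)-c_1\sqrt{(\tau(z)-t)_+}\Big)+(t-1)_+.$$

The functions $e_t$ are finite and convex, and they are nondecreasing in $t$. The preceding estimates and the inequality $e_{\tau(z)}\ge f_z$ show that

$$e_{\tau(z)}(\xi_z)=u_z,\qquad p_z\in\partial e_{\tau(z)}(\xi_z)\qquad\forall z\in E.\tag{3.10}$$

The function $(\|\xi\|-r)_+^2$ is convex and differs from $\|\xi\|^2$ by a $2r$-Lipschitz function. Hence, if $\|\xi-\xi'\|\ge8r_j$ with $j\ge1$, every $f=f_z$ satisfies

$$f(\xi)+f(\xi')-2f\Big(\frac{\xi+\xi'}2\Big)\ge\frac\mu4q^{-j}\|\xi-\xi'\|^2.$$

This inequality passes to the supremum $e_t$. Combining it with the subgradient inequality at the midpoint, we obtain

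$$e_t(\xi')-e_t(\xi)-\langle p,\xi'-\xi\rangle\ge16\mu\,q^{-j}r_j^2\quad\text{if }p\in\partial e_t(\xi),\ \|\xi-\xi'\|\ge8r_j.\tag{3.11}$$

*Step 2: the normal field.* Call $(t,p)$ a *label* of $z=(x,y)$ if $e_t(\xi)=u$ and $p\in\partial e_t(\xi)$, with $\xi,u$ as in (3.8). Consider the convex functions

$$M_t(x)=\min_\xi\Big(e_t(\xi)+\frac{\|x-\xi\|^2}{2\rho}\Big).$$

By the optimality condition, $z$ has a label with first entry $t$ if and only if $y=M_t(x)$.

The family $e_t$ is continuous in $t$, uniformly in $\xi$. It satisfies $e_t=e_1+t-1$ for $t\ge1$, and $e_t\le e_1-c_1\sqrt{|t|}$ for $t\le0$. So $t\mapsto M_t(x)$ is continuous, nondecreasing and onto $\mathbb R$. Thus every point has a label.

Let $(t,p)$ and $(t',p')$ be labels of $z$ and $z'$, with $t\le t'$. Since $u'\ge e_t(\xi')$, the identity (3.9) gives

$$X:=y'-y-\langle p,x'-x\rangle\ge\big[e_t(\xi')-e_t(\xi)-\langle p,\xi'-\xi\rangle\big]+\tfrac\rho2\|p-p'\|^2,\tag{3.12}$$

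and the bracket is nonnegative. In particular, whatever the order of $t$ and $t'$,

$$\tfrac\rho2\|p-p'\|^2\le\big(1+\max\{\|p\|,\|p'\|\}\big)\|z-z'\|.$$

Taking $z=z'$ shows that $p=p(z)$ is determined by $z$. Fixing $z'$ shows that $p$ is bounded on $C$. The same inequality then shows that $p$ is $\frac12$-Hölder on $C$. By (3.10), $p(z)=p_z$ on $E$.

*Step 3: the modulus.* Let $z\ne z'$ be points of $C$, named so that $t\le t'$. With $c_2=1+\sup_C\|p\|$, we have

$$\|z-z'\|\le X+c_2\big(\|\xi-\xi'\|+\|p-p'\|\big).$$

Fix $A>\max\{\operatorname{diam}C,\ 1+c_2(16c+1)\}$, and choose $j\ge1$ with $A\ell_j\le\|z-z'\|<A\ell_{j-1}$. At least one of the inequalities

$$X\ge\ell_j,\qquad\|\xi-\xi'\|\ge8r_j,\qquad\|p-p'\|\ge\ell_j$$

must hold. In each case, (3.11) and (3.12) give $X\ge c_3q^{-j}\ell_j^2\ge c_3(4q)^{-j}$, with $c_3>0$ independent of $z,z'$. By the hypothesis on $\varphi$, every sufficiently large constant $\Lambda$ satisfies, for all such pairs,

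$$\Lambda X\ge\varphi(A\ell_{j-1})\ge\varphi(\|z-z'\|).$$

Set $F_0(z)=\Lambda(p(z),-1)$. Then $\langle F_0(z),z'-z\rangle=-\Lambda X$. So for any two distinct points, one of the numbers $\langle F_0(z),z'-z\rangle$ and $\langle F_0(z'),z-z'\rangle$ is at most $-\varphi(\|z-z'\|)$. Hence $F_0$ is $\varphi$-pseudo-monotone.

The conditions (3.2) and (3.3) are preserved when $(x,y)$, $\pi_z$, $\tau$ are replaced by $(x,-y)$, $-\pi_z$, $1-\tau$. Apply the same construction to these data on the reflection of $C$, with a common large $\Lambda$, and reflect the resulting field back. We obtain a $\frac12$-Hölder, $\varphi$-pseudo-monotone mapping $G$ with $G(z)=\Lambda(-p_z,1)=-F_0(z)$ on $E$.

*Step 4: the set $Z$.* Let $t_*=\tau(z_*)$ and $Z=\{(x,y)\in C:y\ge M_{t_*}(x)\}$. A point of $C$ lies in $Z$ exactly when it has a label with $t\ge t_*$. So $z_*\in Z$, and the required inequality for $F_0$ follows from $X\ge0$ in (3.12). The same inequality gives $y\ge\pi_{z_*}(x)$ on $Z$. By (3.2), no other point of $E$ lies in $Z$. $\square$

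*Proof of Theorem 3.1, part 2.* Choose $\eta\in(0,1]$ with $|C|-c\eta>\sum v_k$. Take $(\delta_k)$ from Proposition 2.3(2) with $\Lambda=\log(4q)$, and take $E$ from Proposition 3.3. Replace $E$ by the support of Lebesgue measure restricted to $E$, which does not change $|E|$. Then apply Proposition 3.4.

Let $\omega(r)=|\{z\in E:d(z,Z)\le r\}|$. We have $\omega(0)=0$. We also have $\omega(r)>0$ for $r>0$, since $z_*$ belongs to the support. By Steiner's formula, the volume of the $r$-neighborhood of $Z$ is a polynomial in $r$, so $\omega$ is locally Lipschitz. Being the continuous distribution function of $d(\cdot,Z)$ on $E$, it has the property that $\omega(d(\cdot,Z))$ carries Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$.

Divide $(0,|E|]$, from right to left, into consecutive intervals $J_1,J_1',J_2,J_2',\dots$ with

$$|J_k|=v_k,\qquad|J_k'|=\frac{\epsilon_k-\epsilon_{k+1}}{\epsilon_1}\Big(|E|-\sum_iv_i\Big).$$

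Let $\chi$ equal $\epsilon_k$ on $J_k$, interpolate linearly on $J_k'$, and put $\chi(0)=0$. Then $\chi$ is Lipschitz and vanishes only at $0$. Define

$$F(z)=\chi\big(\omega(d(z,Z))\big)F_0(z).$$

This mapping is $\frac12$-Hölder. It vanishes on $Z$ and is a positive multiple of $F_0$ outside $Z$.

To check pseudo-monotonicity, suppose that $\langle F(z),z'-z\rangle\ge0$. We need $\langle F(z'),z-z'\rangle\le0$. This is trivial if $z'\in Z$. If $z'\notin Z$ and $z\in Z$, it is the last property in Proposition 3.4. If $z,z'\notin Z$, it follows from the pseudo-monotonicity of $F_0$.

Finally, $F+\epsilon_kG=\epsilon_k(F_0+G)=0$ on the set $\{z\in E:\omega(d(z,Z))\in J_k\}$, which has measure $v_k$. $\square$

*Remark 1.* In the first part of Theorem 3.1, (H2) cannot be relaxed to quasi-convexity. Let $\varphi(r)=\exp(-|\log r|^3)$ for $r\le1$ and $\varphi(r)=r$ for $r\ge1$. Take $F_0,G,E$ as above, and let $\kappa$ be the odd increasing function with $\kappa(\varphi(r))=r^2$. The bifunctions $\kappa(\langle F_0(z),z'-z\rangle)$ and $\kappa(\langle G(z),z'-z\rangle)$ are continuous, quasi-convex in $z'$, and pseudo-monotone with modulus $r^2$. Their sum vanishes for $z\in E$, so $|S_1|\ge|E|>0$.

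The next result shows that the condition $\sum v_k<|C|$ is necessary, and that $G$ can be neither Lipschitz nor monotone.

**Proposition 3.5.** *Assume (H1)–(H4).*

1. *If $C$ is a convex body and $\Phi,\theta$ come from mappings $F,G$, then $\sum_k|S_{\epsilon_k}|<|C|$ for any distinct numbers $\epsilon_k>0$.*
2. *If $\theta$ comes from a locally Lipschitz mapping, or if $\theta(x,y)+\theta(y,x)\le0$ for all $x,y\in C$, then $|T|=0$.*

*Proof.* 1. Suppose that $T$ contains an open ball, and take $x\prec y\prec z$ in it. Then $L(y)$ and $U(y)$ disconnect the ball punctured at $y$, which is impossible for $n\ge2$. As $T$ is closed, $|T|<|C|$. An interior point of $C$ lying in two of the sets $S_{\epsilon_k}$ is a zero of $G$, hence equals $a$. So $\sum|S_{\epsilon_k}|\le|T|$.

2. For $x\in(T\cap\operatorname{int}C)\setminus\{a,b\}$, let $g(x)$ be given by Proposition 2.2(3). In the first case, $g$ is locally Lipschitz. In the second, it is a selection of a maximal monotone extension of $x\mapsto\partial\theta(x,\cdot)(x)$. By Mignot (1976), such an operator is single-valued and differentiable almost everywhere in the interior of its domain. So $\operatorname{int}C$ is, up to a null set, a countable union of compact sets on which this operator is Lipschitz.

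In both cases, if $|T|>0$, there is a compact set $A\subset(T\cap\operatorname{int}C)\setminus\{a,b\}$ with $|A|>0$ on which $g$ is Lipschitz and some coordinate $g_i$ does not vanish. Fix $j\ne i$ and let $w=g_i\mathbf e_j-g_j\mathbf e_i$. This field is Lipschitz, nonzero and orthogonal to $g$.

By Proposition 2.2(3), the set $A_s=\{x+sw(x):x\in A\}$ is disjoint from $A$ for $s>0$. It lies in an $O(s)$-neighborhood of $A$, and $|A_s|\ge(1-O(s))|A|$. Letting $s\to0$ gives $2|A|\le|A|$, a contradiction. $\square$

## 4. Applications to quasi-hemivariational inequalities

We consider the regularized inequality of (Alleche et al., 2015, Section 4) on a finite-dimensional space, such as a Galerkin subspace. Let $i$ be a linear injection of $\mathbb R^n$ into an $L^p$ space, and let $J$ be a locally Lipschitz functional on that space. Let $h:C\to[0,\infty)$ and $f:C\to\mathbb R^n$. Let $A,G:C\rightrightarrows\mathbb R^n$ have nonempty convex compact values. The problem is to find $u\in C$ and $z\in A(u)+\epsilon G(u)$ such that

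$$\langle z,v-u\rangle+h(u)J^0(iu;iv-iu)-\langle f(u),v-u\rangle\ge0\quad\forall v\in C,\tag{RQHVI}$$

where $J^0$ is the Clarke directional derivative. The associated bifunctions are

$$\Phi(u,v)=\max_{z\in A(u)}\langle z,v-u\rangle+h(u)J^0(iu;iv-iu)-\langle f(u),v-u\rangle,\qquad\theta(u,v)=\max_{z\in G(u)}\langle z,v-u\rangle.$$

We say that $G$ has modulus $\varphi$ if, for $u\ne v$, $z\in G(u)$ and $z'\in G(v)$,

$$\langle z,v-u\rangle\ge0\implies\langle z',v-u\rangle\ge\varphi(\|u-v\|).$$

**Theorem 4.1.** *Let $n\ge2$ and let $\varphi$ be a modulus.*

1. *Suppose that $I(\varphi)=\infty$, that $G$ has modulus $\varphi$, that $\Phi$ is pseudo-monotone, and that (H3) and (H4) hold. Then the points $u$ which solve (RQHVI) for some $\epsilon>0$ form a null set.*
2. *Suppose that $I(\varphi)<\infty$, that $h$ and $f$ are continuous, and that $J$ is of class $C^1$. Let $C$, $\epsilon_k$ and $v_k$ be as in Theorem 3.1(2). Then there are continuous single-valued $A$ and $G$ such that $\Phi$ is pseudo-monotone, $G$ has modulus $\varphi$, and the solution set of (RQHVI) for $\epsilon=\epsilon_k$ has measure at least $v_k$ for every $k$.*

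*Proof.* The function $J^0(iu;\cdot)$ is sublinear and $h\ge0$, so (H2) holds. If $G$ has modulus $\varphi$, then $\theta$ is $\varphi$-pseudo-monotone. Every solution of (RQHVI) solves (REP), so statement 1 follows from Theorem 3.1(1).

For statement 2, take $F,G$ from Theorem 3.1(2) and put $A=F+f-h\,\nabla(J\circ i)$. Then $\Phi(u,v)=\langle F(u),v-u\rangle$, and every zero of $F+\epsilon_kG$ solves (RQHVI) for $\epsilon=\epsilon_k$. $\square$

**Conclusions.** Under (H1)–(H4) in $\mathbb R^n$, $n\ge2$, strict pseudo-monotonicity of the regularization bifunction is enough for convergence, but it does not make the regularized solution sets negligible. A modulus $\varphi$ guarantees this exactly when $I(\varphi)=\infty$. When $I(\varphi)<\infty$, any volumes with sum less than $|C|$ can be reached by Hölder continuous variational inequalities on a convex body $C$, along any sequence of parameters decreasing strictly to zero.
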